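\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\st}{\text{s.t.}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Coupling Constraints and Local Minimizers]{On Coupling Constraints and Local Minimizers in Linear Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The coupling constraints of a linear bilevel problem can be replaced by a penalty term without changing the global minimizers, provided that the problem is feasible and the penalized problem is bounded. Even then, the penalized problem can have local minimizers that violate the coupling constraints for every penalty parameter. In this note, we remove both limitations. Given any linear bilevel problem, we construct in polynomial time one without coupling constraints whose local and global minimizers project exactly onto those of the given problem. If the given problem is infeasible, the only possible local minimizer is the origin, which signals infeasibility. For bounded feasible sets, one additional leader variable suffices, and the result extends to Lipschitz objectives of the leader and convex-quadratic followers. Unless $\mathrm{P}=\mathrm{NP}$, the additional variable cannot be avoided.
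\end{abstract}

\keywords{Bilevel optimization, Coupling constraints, Local minimizers, Exact penalization}
\subjclass[2020]{90C26, 90C60, 91A65}

\maketitle

\section{Introduction}
\label{sec:intro}

Much of the theory of bilevel optimization is developed for problems in which the leader's constraints do not involve the follower's variables. It is therefore natural to ask what is lost by this restriction. We study this question for the optimistic linear bilevel problem
\begin{subequations}
\label{eq:blp}
\begin{align}
\min_{x\in X,\,y}\quad & F(x,y)=c^\top x+d^\top y\\
\st\quad & Ax+By\ge a,\label{eq:cc}\\
& y\in S(x).
\end{align}
\end{subequations}
Here, $X\subseteq\R^n$ is a polyhedron and $S(x)$ denotes the solution set of the follower's problem
\begin{equation}
\label{eq:ll}
\min_y\quad f^\top y\quad\st\quad Cx+Dy\ge b.
\end{equation}
The inequalities~\eqref{eq:cc} are the coupling constraints. We write $z=(x,y)\in\R^N$ and denote the feasible set of Problem~\eqref{eq:blp} by~$\cF$. A local minimizer is a point of~$\cF$ that minimizes~$F$ on one of its neighborhoods in~$\cF$. All data are rational. After scaling the constraints and objectives, we take them to be integers of absolute value at most some integer $\alpha\ge1$. Throughout, $\norm{\cdot}$ is the maximum norm and $e$ is the all-ones vector. We do not assume that Problem~\eqref{eq:blp} is feasible or bounded.

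Before we pose our research question, we look at the geometry of the known way to remove coupling constraints and at the related complexity results.

\subsection{Geometry of the Penalized Problem}
\label{sec:geometry}

\citet{HLST24} give the follower a cost-free variable $\varepsilon\ge0$, move the relaxed constraints $Ax+By+\varepsilon e\ge a$ to the lower level, and add $\kappa\varepsilon$ to the leader's objective. Their main result (Theorem~2.2 and Corollary~2.3) states that, for a solvable problem, some~$\kappa$ of polynomial size preserves the global minimizers.

Local minimizers are not preserved. Consider
\begin{equation}
\label{eq:ex1}
\min_{x\in[0,2],\,y}\ -x\quad\st\quad y\le0,\quad
y\in\arg\max_{y'}\{y' : y'\le x,\ y'\le3-x\}.
\end{equation}
The only feasible point is $(0,0)$. Penalization amounts to minimizing $-x+\kappa\min\{x,3-x\}$ over $[0,2]$. For every $\kappa>0$, the infeasible decision $x=2$ is a strict local minimizer of this function.

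Global minimizers can be lost as well. The problem
\begin{equation}
\label{eq:ex2}
\min_{x\ge0,\,y}\ -x\quad\st\quad y\le0,\quad
y\in\arg\max_{y'}\{y' : y'\le x,\ y'\le1\}
\end{equation}
again has the single feasible point $(0,0)$, but $-x+\kappa\min\{x,1\}$ is unbounded below for every~$\kappa$. This effect was found by \citet[Remark~1]{SC25}. It shows that the result of \citet{HLST24} needs an additional hypothesis.

Additional local minimizers are a familiar difficulty of reformulations. They also arise when the follower is replaced by its KKT conditions \citep{DD12}. For general penalty functions, there are conditions that exclude infeasible local minimizers, but they are restrictive because they have to hold at every infeasible point; see \citet[Section~4]{Dol16}.

\subsection{Complexity}
\label{sec:complexity}

The strongest version of the penalization result that we know is Lemma~3 of \citet{SC25}. It provides a parameter~$\kappa$ that is computable in polynomial time and preserves the global minimizers, assuming that Problem~\eqref{eq:blp} is feasible and that the penalized problem is bounded. Exact penalty parameters for mixed-integer linear problems are computed in polynomial time by \citet{LS24}, and pessimistic bilevel problems are treated by \citet{HLST25}. All of these results concern global minimizers.

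On the negative side, \citet{SC26} show that feasibility is NP-complete with coupling constraints and decidable in polynomial time without them. Unless $\mathrm{P}=\mathrm{NP}$, an efficient reformulation thus cannot preserve both feasibility and infeasibility. They remark that, in this regard, assuming the existence of an optimal solution seems unavoidable.

\subsection{Research Question}
\label{sec:question}

This leaves two ways in which coupling constraints might still add modeling power.
\begin{enumerate}
\item[(i)] They might give rise to sets of local minimizers that no efficiently constructible problem without coupling constraints has.
\item[(ii)] Their removal might require hypotheses that are hard to verify.
\end{enumerate}
We show that neither is the case. Our main result, Theorem~\ref{thm:main}, is an explicit polynomial-time reformulation that applies to every instance. For feasible instances, it preserves the optimal value and the complete sets of local and of global minimizers, even if these sets or the problem are unbounded. Infeasibility can be read off from any local minimizer. Section~\ref{sec:bounded} gives a smaller reformulation for bounded feasible sets, which also covers nonlinear problems.

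Our tools are classical. Homogenization of a union of polyhedra is basic to disjunctive programming \citep{Bal98}, and the passage from an error bound to an exact penalty goes back at least to \citet[Proposition~2.4.3]{Cla83}. Homogeneous instances have also been used to prove hardness results on local optimality; see \citet{MK87}, \citet{AZ22}, and the related work on bilevel problems by \citet{PR24}. We combine homogenization with the variable~$\varepsilon$ of \citet{HLST24}. The main technical step is to treat unbounded directions in such a way that no local minimizer is created or lost.

\section{Exact Penalization after Homogenization}
\label{sec:main}

The key observation is that a penalty cannot get stuck on a union of cones. A point with positive violation is a sum of generators of one of the cones, and the generators that cause the violation can be continuously removed from this sum. Hence, we first turn the problem into a conic one and only then penalize.

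For Problem~\eqref{eq:ex1}, this means multiplying all right-hand sides by a new leader variable $t\in[0,1]$ and adding a cost $U(1-t)$ with a large constant~$U$. The unwanted local minimizer is now the endpoint of the segment $(x,y,t,\varepsilon)=t\,(2,1,1,1)$, on which the objective equals $U+t(\kappa-U-2)$. For $\kappa>U+2$, it is no longer a local minimizer.

We start with a standard bound. Call a set \emph{$\Gamma$-generated} if it is a finite union of convex cones, each of which is generated by finitely many integer vectors of norm at most~$\Gamma$.

\begin{lemma}
\label{lem:gen}
Let $G$ be an integer matrix with $k$ columns whose entries have absolute value at most $\beta\ge1$. Then $\{w:Gw\ge0\}$ is generated by finitely many integer vectors of norm at most $(k\beta)^k$.
\end{lemma}

\begin{proof}
The intersection of the cone with an orthant is pointed and hence generated by its extreme rays. Each of them satisfies $k-1$ linearly independent equations with integer coefficients bounded by~$\beta$. By Cramer's rule, it is spanned by a vector of signed maximal minors of this system, and these are bounded by $(k-1)!\,\beta^{k-1}$.
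\end{proof}

\begin{lemma}
\label{lem:pen}
Let $W$ be $\Gamma$-generated, and let $t$ and $\varepsilon$ be two coordinates that are nonnegative on~$W$. Let $\Phi$ be $L$-Lipschitz on $W_1=\{w\in W:t(w)\le1\}$, and let $\kappa>L\Gamma$. Then the problems
\[
\min\{\Phi(w):w\in W_1,\ \varepsilon(w)=0\}
\quad\text{and}\quad
\min\{\Phi(w)+\kappa\varepsilon(w):w\in W_1\}
\]
have the same infimum, the same global minimizers, and the same local minimizers.
\end{lemma}

\begin{proof}
Set $\Psi=\Phi+\kappa\varepsilon$. Let $w\in W_1$, choose any of the cones that contains~$w$, and write $w=\sum_i\lambda_ig_i$ with its generators~$g_i$ and $\lambda_i\ge0$. Split this sum as $w=w'+w''$, where $w'$ collects the terms with $\varepsilon(g_i)=0$. The other generators satisfy $\varepsilon(g_i)\ge1$ by integrality, so that $\norm{w''}\le\Gamma\varepsilon(w)$. For $\theta\in[0,1]$, the point $w-\theta w''$ lies in the same cone, and it lies in~$W_1$ because $t(w'')\ge0$. Moreover,
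\begin{equation}
\label{eq:descent}
\Psi(w-\theta w'')\le\Psi(w)-\theta(\kappa-L\Gamma)\,\varepsilon(w).
\end{equation}
Thus, every local minimizer of the second problem has $\varepsilon=0$ and is therefore a local minimizer of the first one.

For $\theta=1$, we see that $w'$ is feasible for the first problem and $\Phi(w')\le\Psi(w)$. Hence the infima agree, and so do the global minimizers.

Finally, let $\bar w$ be a local minimizer of the first problem. For $w\in W_1$, we have $\varepsilon(w)\le\norm{w-\bar w}$ and thus $\norm{w'-\bar w}\le(1+\Gamma)\norm{w-\bar w}$. If $w$ is close to~$\bar w$, it follows that $\Psi(w)\ge\Phi(w')\ge\Phi(\bar w)=\Psi(\bar w)$.
\end{proof}

To homogenize Problem~\eqref{eq:blp}, we use the well-known decomposition of~$\cF$ into polyhedra; see, e.g., \citet{BRS21}. Let $Hz\ge h$ consist of the inequalities defining~$X$, those in~\eqref{eq:cc}, and those in~\eqref{eq:ll}. For $t\in\R$, let $S(x,t)$ be the solution set of~\eqref{eq:ll} with $b$ replaced by~$tb$. Let $\cI$ be the finite family of supports of the vectors $\mu\ge0$ with $D^\top\mu=f$. By complementary slackness, $y\in S(x,t)$ holds if and only if $Cx+Dy\ge tb$ and, for some $I\in\cI$, all rows in~$I$ are tight. For $I\in\cI$, define
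\begin{align*}
K&=\{(z,t):Hz\ge th,\ t\ge0\}, & P_I&=\{z:(z,1)\in K_I\},\\
K_I&=\{(z,t)\in K:(Cx+Dy-tb)_I=0\}, & R_I&=\{r:(r,0)\in K_I\}.
\end{align*}
Then $\cF$ is the union of the \emph{pieces}~$P_I$. Each $K_I$ is a face of~$K$: if a sum of elements of~$K$ lies in~$K_I$, then so does every summand. We fix
\[
M=((N+1)\alpha)^{N+1},\qquad U=N\alpha M+1,
\]
so that $F(z)<U$ whenever $\norm z\le M$.

\begin{lemma}
\label{lem:pieces}
\begin{enumerate}
\item[(a)] If $P_I\neq\emptyset$, then $P_I=\conv(V_I)+R_I$, where $V_I\subseteq P_I$ is a finite set of points of norm at most~$M$, and $R_I$ is generated by integer vectors of norm at most~$M$. In particular, either $F$ attains its minimum over~$P_I$ in~$V_I$, or there is an $r\in R_I$ with $\norm r\le M$ and $F(r)\le-1$.
\item[(b)] A point $z=(x,y)\in\cF$ is a local minimizer if and only if it minimizes~$F$ over every piece that contains it. In this case, $F(z)<U$, and $F(z)\le F(x',y')$ holds for all $(x',y')\in\cF$ with $x'$ close to~$x$.
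\end{enumerate}
\end{lemma}

\begin{proof}
For~(a), apply Lemma~\ref{lem:gen} to~$K_I$. The generators $(g,\tau)$ with $\tau=0$ yield generators of~$R_I$. All others have $\tau\ge1$, and the points $g/\tau$ form~$V_I$. The last claim holds because $F$ is integer on integer vectors.

For~(b), the condition is necessary because the pieces are convex. Suppose that it holds. Then $F(z)<U$ by~(a). If $x$ lies in the projection of~$P_I$, then a dual feasible~$\mu$ with support~$I$ is dual optimal for~$x$, so that $z\in P_I$ by complementary slackness. The projections of the pieces that do not contain~$z$ are therefore finitely many closed sets that miss~$x$. Hence every $(x',y')\in\cF$ with $x'$ close to~$x$ shares a piece with~$z$ and satisfies $F(x',y')\ge F(z)$.
\end{proof}

By~(b), it makes no difference for linear bilevel problems whether locality is measured in~$(x,y)$ or in~$x$ alone.

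It is not enough to simply multiply the right-hand sides by~$t$, since $R_I$ can be nontrivial although $P_I$ is empty. In Problem~\eqref{eq:ex2}, all points $(x,y,t)=(x,0,0)$ with $x\ge0$ would become feasible. Imposing $\norm z\le Mt$ removes such points, but it also truncates unbounded sets of minimizers. We therefore split~$z$ into a bounded part and directions, and we admit a direction only together with a scaled point of a piece to which it belongs.

The variables are $z^j=(x^j,y^j)$ and $t_j$ for $j=0,1,2$ as well as $r^1,r^2\in\R^N$. We collect them in the vector~$w$ and abbreviate
\[
p^0=z^0-r^1-r^2,\qquad p^1=z^1-r^1,\qquad p^2=z^2-r^2.
\]
The homogenized problem reads
\begin{subequations}
\label{eq:hom}
\begin{align}
\min_w\quad & \Phi(w)=F(z^0)+U(1-t_0)\\
\st\quad & (p^j,t_j)\in K,\quad\norm{p^j}\le Mt_j, && j=0,1,2,\label{eq:hom-p}\\
& (r^j,0)\in K,\quad\norm{r^j}\le Mt_j, && j=1,2,\label{eq:hom-r}\\
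& F(r^2)\le-t_2,\label{eq:hom-F}\\
& 0\le t_0\le1,\label{eq:hom-t}\\
& y^j\in S(x^j,t_j), && j=0,1,2.\label{eq:hom-S}
\end{align}
\end{subequations}
This is a linear bilevel problem with coupling constraints. The leader controls the $3n+3$ variables $(x^j,t_j)$. The follower controls the $y^j$ and~$r^j$ and minimizes $\sum_jf^\top y^j$ subject to $Cx^j+Dy^j\ge t_jb$ for all~$j$. The direction~$r^1$ serves to reach all points of~$\cF$. The direction~$r^2$ is reserved for unbounded descent; it vanishes at local minimizers and is thus always available there.

\begin{lemma}
\label{lem:hom}
If $\cF=\emptyset$, then Problem~\eqref{eq:hom} has no feasible point other than the origin. If $\cF\ne\emptyset$, the following holds.
\begin{enumerate}
\item[(a)] For every $z\in\cF$, there is a feasible point with $z^0=z$ and $t_0=1$.
\item[(b)] A feasible point is a local minimizer of Problem~\eqref{eq:hom} if and only if $t_0=1$ and $z^0$ is a local minimizer of Problem~\eqref{eq:blp}.
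\item[(c)] Both problems have the same infimum, and \textup{(b)} also holds for global minimizers.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector~$w$ is determined, by an invertible linear map, by $(p^0,t_0)$ and the two \emph{blocks} $(p^j,t_j,r^j)$, $j=1,2$. We describe all changes of~$w$ in these coordinates. Constraints~\eqref{eq:hom-p} and~\eqref{eq:hom-r} imply $(z^j,t_j)\in K$. Given these constraints, \eqref{eq:hom-S} says that $(z^j,t_j)\in K_{I_j}$ for some $I_0,I_1,I_2\in\cI$. Since the $K_I$ are faces of~$K$, every feasible~$w$ has the following properties.
\begin{enumerate}
\item[(P1)] Let $j\in\{1,2\}$. If $t_j=0$, then block~$j$ is zero. If $t_j>0$, then $p^j/t_j\in P_{I_j}$ and $r^j\in R_{I_j}$.
\item[(P2)] The vectors $(p^0,t_0)$, $(r^1,0)$, and $(r^2,0)$ lie in~$K_{I_0}$. Hence, multiplying one block by a nonnegative number preserves feasibility.
\item[(P3)] If $t_0=0$, then $p^0=0$. If $t_0>0$, then $z^0/t_0\in P_{I_0}$ and
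\begin{equation}
\label{eq:comb}
\Phi(w)=t_0F(z^0/t_0)+(1-t_0)U.
\end{equation}
\end{enumerate}
If $\cF=\emptyset$, then (P1) and (P3) force $t_0=t_1=t_2=0$ and $w=0$. From now on, let $\cF\neq\emptyset$.

(a) Let $z\in P_I$, and write $z=p+r$ with $p\in\conv(V_I)$ and $r\in R_I$. With $s=\norm r/M$, choose $(p^0,t_0)=(p,1)$, let the first block be $(sp,s,r)$, and let the second block be zero. This point is feasible with $I_0=I_1=I_2=I$.

(b) Suppose first that $t_0=1$ and that $z^0$ is a local minimizer of Problem~\eqref{eq:blp}. If $\tilde w$ is feasible and close to~$w$, then $\tilde z^0/\tilde t_0$ lies in~$\cF$ and is close to~$z^0$. Since $F(z^0)<U$ by Lemma~\ref{lem:pieces}(b), Equation~\eqref{eq:comb} yields $\Phi(\tilde w)\ge F(z^0)=\Phi(w)$.

Conversely, let $w$ be a local minimizer of Problem~\eqref{eq:hom}. We proceed in three steps, in which $\theta>0$ is arbitrarily small.

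First, the second block is zero. Otherwise, $t_2>0$ and $F(r^2)<0$. Multiplying the block by $1+\theta$ then decreases~$\Phi$ and preserves feasibility by~(P2).

Second, we show that $t_0=1$. There is an $I\in\cI$ with $P_I\ne\emptyset$ and $(z^0,t_0)\in K_I$. Indeed, for $t_0>0$, we take $I=I_0$. For $t_0=0$, we have $z^0=r^1$. If $t_1>0$, we take $I=I_1$ by~(P1), and if $t_1=0$, then $z^0=0$ and any nonempty piece will do. Now suppose that $t_0<1$ and add $\theta(v,1)$ with $v\in V_I$ to $(p^0,t_0)$. This preserves~\eqref{eq:hom-p} and~\eqref{eq:hom-t} and keeps $(z^0,t_0)$ in~$K_I$. It changes~$\Phi$ by $\theta(F(v)-U)<0$, which is a contradiction. Hence $t_0=1$ and $z^0\in\cF$.

Third, let $P_I$ be any piece that contains~$z^0$. Suppose that there is an $r\in R_I$ with $\norm r\le M$ and $F(r)\le-1$. Replace the second block, which is zero, by $\theta(v,1,r)$ with $v\in V_I$. Then \eqref{eq:hom-p}--\eqref{eq:hom-t} hold, $(z^2,t_2)$ becomes $\theta(v+r,1)\in K_I$, and $z^0$ becomes $z^0+\theta r\in P_I$. The new point is feasible and better, which is again a contradiction. By Lemma~\ref{lem:pieces}(a), some $v\in V_I$ thus minimizes~$F$ over~$P_I$. Let $\bar w$ be the point with $(p^0,t_0)=(v,1)$ and both blocks zero. Along the segment from~$w$ to~$\bar w$, the linear constraints hold, $(z^0,t_0)$ stays in~$K_I$, and the blocks are only scaled. So the segment is feasible, and local minimality of~$w$ gives $F(z^0)\le F(v)$. By Lemma~\ref{lem:pieces}(b), $z^0$ is a local minimizer of Problem~\eqref{eq:blp}.

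(c) Let $F^*$ be the infimum of Problem~\eqref{eq:blp}. By~(a), the infimum of Problem~\eqref{eq:hom} is at most~$F^*$, which settles the case $F^*=-\infty$. If $F^*$ is finite, then $F^*<U$, and \eqref{eq:comb} gives $\Phi(w)\ge F^*$ for $t_0>0$. By~(P1), each $r^j$ is zero or a recession direction of a nonempty piece, so that $F(r^j)\ge0$. For $t_0=0$, we thus have $\Phi(w)=F(r^1)+F(r^2)+U\ge U$. Hence the infima agree. Global minimizers satisfy $t_0=1$ by~(b), and $\Phi(w)=F(z^0)$ holds for $t_0=1$. This proves the last claim.
\end{proof}

We now remove the coupling constraints of Problem~\eqref{eq:hom} by the device of \citet{HLST24}. Write the homogeneous linear inequalities \eqref{eq:hom-p}--\eqref{eq:hom-F} as $Gw\ge0$. The entries of~$G$ are integers of absolute value at most~$M$. The final problem is
\begin{equation}
\label{eq:final}
\min_{w,\varepsilon}\quad F(z^0)+U(1-t_0)+\kappa\varepsilon\quad\st\quad0\le t_0\le1,
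\end{equation}
where the leader chooses $(x^j,t_j)$, $j=0,1,2$, and the remaining variables have to solve the lower-level problem
\begin{subequations}
\label{eq:final-ll}
\begin{align}
\min_{y^0,y^1,y^2,r^1,r^2,\varepsilon}\quad & f^\top(y^0+y^1+y^2)\\
\st\quad & Cx^j+Dy^j\ge t_jb,\quad j=0,1,2,\\
& Gw+\varepsilon e\ge0,\quad\varepsilon\ge0.\label{eq:final-eps}
\end{align}
\end{subequations}

\begin{theorem}
\label{thm:main}
Let any instance of Problem~\eqref{eq:blp} be given, and set $k=5N+4$ and $\kappa=2U(kM)^k$. The linear bilevel problem~\eqref{eq:final} has no coupling constraints, can be constructed in polynomial time, and has the following properties.
\begin{enumerate}
\item[(a)] If $\cF\ne\emptyset$, then all local minimizers of Problem~\eqref{eq:final} satisfy $t_0=1$ and $\varepsilon=0$, and their $z^0$-components are exactly the local minimizers of Problem~\eqref{eq:blp}. Corresponding points have the same objective value.
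\item[(b)] If $\cF\ne\emptyset$, the same holds for global minimizers, and both problems have the same infimum, which may be~$-\infty$.
\item[(c)] If $\cF=\emptyset$, then either Problem~\eqref{eq:final} is infeasible, or the origin is its only local and its only global minimizer.
\item[(d)] From any rational feasible point of Problem~\eqref{eq:final} with objective value $\gamma<U$, a point $z\in\cF$ with $F(z)\le\gamma$ can be computed in polynomial time.
\end{enumerate}
\end{theorem}

The proof consists of checking that Lemma~\ref{lem:pen} applies and then passing to the original problem by Lemma~\ref{lem:hom}.

\begin{proof}
The numbers $M$, $U$, and $\kappa$ have $O(N^2\log(N\alpha))$ bits, so the construction takes polynomial time.

In Problem~\eqref{eq:final-ll}, the variable~$\varepsilon$ has no cost, and \eqref{eq:final-eps} can always be satisfied by increasing it. Hence a point is optimal for the follower if and only if it satisfies \eqref{eq:hom-S} and~\eqref{eq:final-eps}. Let $W$ be the set of all such $(w,\varepsilon)\in\R^k$ with $t_0\ge0$. For each triple $(I_0,I_1,I_2)\in\cI^3$, consider the cone defined by $t_0\ge0$, the constraints of~\eqref{eq:final-ll}, and the equations $(Cx^j+Dy^j-t_jb)_{I_j}=0$ for $j=0,1,2$. The set~$W$ is the union of these cones. By Lemma~\ref{lem:gen}, it is $\Gamma$-generated with $\Gamma=(kM)^k$.

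The function~$\Phi$ is Lipschitz with constant $N\alpha+U<2U$, so Lemma~\ref{lem:pen} applies with $t=t_0$. Its two problems are Problem~\eqref{eq:hom} and Problem~\eqref{eq:final}. Claims (a)--(c) now follow from Lemma~\ref{lem:hom}.

For~(d), compute optimal dual solutions of the three linear programs that define $S(x^j,t_j)$, and let $I_0,I_1,I_2$ be their supports. The given point lies in the cone of this triple. By~\eqref{eq:descent} with $\theta=1$, the same cone contains a point $(w,0)$ such that $w$ is feasible for Problem~\eqref{eq:hom} and $\Phi(w)\le\gamma<U$. If this point has $t_0>0$, then $z^0/t_0\in P_{I_0}$ and $F(z^0/t_0)\le\gamma$ by~\eqref{eq:comb}. If $t_0=0$, then $F(r^j)<0$ for some~$j$, and $F$ is unbounded below on~$P_{I_j}$ by~(P1). In both cases, one of the three linear systems $z\in P_{I_j}$, $F(z)\le\gamma$ has a solution, which we find by linear programming.
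\end{proof}

At the price of more leader variables, the two players can even be given opposite objectives. For this, we penalize the follower's optimality gap, in the spirit of \citet{WA93}.

\begin{corollary}
\label{cor:minmax}
With $k=8N+4$ and $\kappa=2U(kM)^k$, Claims \textup{(a)--(c)} of Theorem~\ref{thm:main} also hold for the following min-max problem without coupling constraints. The leader chooses~$w$ subject to \eqref{eq:hom-p}--\eqref{eq:hom-t} and minimizes $\Phi(w)+\kappa\varepsilon$. The follower maximizes this function over $(\hat y^0,\hat y^1,\hat y^2,\varepsilon)$ subject to
\[
Cx^j+D\hat y^j\ge t_jb,\quad j=0,1,2,\qquad
\varepsilon=\sum_{j=0}^2f^\top(y^j-\hat y^j).
\]
The optimistic and the pessimistic version of this problem coincide.
\end{corollary}

\begin{proof}
The follower's optimal replies are given by $\hat y^j\in S(x^j,t_j)$, and they all yield the same objective value. The leader's constraints imply $Cx^j+Dy^j\ge t_jb$. Thus $\varepsilon\ge0$, with equality if and only if \eqref{eq:hom-S} holds. Without the constraint $t_0\le1$, the feasible set is again a finite union of polyhedral cones, now in at most~$k$ variables and with coefficients bounded by~$M$. By Lemmas~\ref{lem:gen} and~\ref{lem:pen}, we may therefore add the constraint $\varepsilon=0$.

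The feasible points are then the $(w,\hat y,0)$ with $w$ feasible for Problem~\eqref{eq:hom} and $\hat y^j\in S(x^j,t_j)$, and the objective is~$\Phi(w)$. So the infimum is that of Problem~\eqref{eq:hom} and the global minimizers correspond. Moreover, every local minimizer~$w$ of Problem~\eqref{eq:hom} extends to a local minimizer by $\hat y^j=y^j$.

Conversely, let $(w,\hat y,0)$ be a local minimizer, and let $\bar w$ be a feasible point of Problem~\eqref{eq:hom} that shares a piece, i.e., a triple $(I_0,I_1,I_2)$, with~$w$. By complementary slackness, the rows in~$I_j$ are also tight at~$\hat y^j$. Hence the segment from $(w,\hat y,0)$ to $(\bar w,\bar y,0)$ is feasible, which gives $\Phi(w)\le\Phi(\bar w)$. By the criterion in Lemma~\ref{lem:pieces}(b), applied to Problem~\eqref{eq:hom}, $w$ is a local minimizer of that problem. Lemma~\ref{lem:hom} completes the proof.
\end{proof}

\begin{remark}
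At every local minimizer of Problem~\eqref{eq:final}, we have $t_0=1$ if Problem~\eqref{eq:blp} is feasible and $t_0=0$ otherwise. By the result of \citet{SC26} recalled in Section~\ref{sec:complexity}, the conclusion of Claim~(c) cannot be strengthened to infeasibility for any polynomial-time reformulation unless $\mathrm{P}=\mathrm{NP}$.
\end{remark}

\section{Bounded Feasible Sets}
\label{sec:bounded}

If $\cF$ is bounded, no directions are needed, and linearity becomes less important. We now allow an arbitrary Lipschitz objective~$F$ in Problem~\eqref{eq:blp} and the follower's problem
\begin{equation}
\label{eq:qp}
\min_y\quad\tfrac12y^\top Qy+(Ex+f)^\top y\quad\st\quad Cx+Dy\ge b.
\end{equation}
It has $m$ constraints, $Q$ is symmetric and positive semidefinite, and the entries of $Q$ and~$E$ are also integers bounded by~$\alpha$. In the linear case $Q=0$, $E=0$, we set $q(x,y,t)=f^\top y$. Otherwise, we set $q(x,y,t)=\frac12y^\top Qy+(Ex+tf)^\top y$. For the next theorem, we redefine
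\[
M=((N+m+1)\alpha)^{N+m+1},\qquad k=3N+m+2,\qquad\Gamma=(k(M+1))^k.
\]
Consider the bilevel problem without coupling constraints
\begin{equation}
\label{eq:small}
\min_{x,t,y,\varepsilon}\quad F(z)+U(1-t)+\kappa\varepsilon\quad\st\quad0\le t\le1,
\end{equation}
in which the leader chooses $(x,t)$ and $(y,\varepsilon)$ has to solve
\begin{subequations}
\label{eq:small-ll}
\begin{align}
\min_{y,\varepsilon}\quad & q(x,y,t)\\
\st\quad & Cx+Dy\ge tb,\quad\norm z\le(M+1)t,\label{eq:small-hard}\\
& Hz+\varepsilon e\ge th,\quad\norm z\le Mt+\varepsilon,\quad\varepsilon\ge0.\label{eq:small-soft}
\end{align}
\end{subequations}
Each player has one additional variable, and the follower's problem is linear if the original one is. The constraints can be written down in polynomial time and do not depend on~$F$.

\begin{theorem}
\label{thm:bounded}
Let $\cF$ be nonempty and bounded, and let $F$ be $L$-Lipschitz on $\{z:\norm z\le M+1\}$. Let $U>LM$ and $\kappa>(L+U)\Gamma$. Then the local minimizers of Problem~\eqref{eq:small} are exactly the points $(z,t,\varepsilon)=(z,1,0)$ for which $z$ is a local minimizer of~$F$ on~$\cF$. The same holds for global minimizers.
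\end{theorem}

\begin{proof}
We first show that $\norm z\le M$ on~$\cF$. For $I\subseteq\{1,\dots,m\}$, consider the cone of all $(z,\mu,t)$ with
\begin{gather*}
Hz\ge th,\quad t\ge0,\quad\mu\ge0,\quad Qy+Ex+tf=D^\top\mu,\\
(Cx+Dy-tb)_I=0,\quad\mu_i=0\text{ for }i\notin I.
\end{gather*}
The KKT conditions characterize optimality in~\eqref{eq:qp}. Thus $\cF$ is the union of the $z$-projections of the slices $t=1$ of these cones. If such a slice is nonempty, then all generators with $t=0$ have $z=0$ because $\cF$ is bounded. The other generators from Lemma~\ref{lem:gen} satisfy $\norm z\le M\le Mt$. This proves the bound.

As before, $(y,\varepsilon)$ solves~\eqref{eq:small-ll} if and only if \eqref{eq:small-soft} holds and $y$ minimizes~$q$ subject to the $m+2N$ inequalities~\eqref{eq:small-hard}. Let $W$ be the set of all such $(z,t,\varepsilon)$. On~$W$, we have $t,\varepsilon\ge0$ and $\norm z\le(M+1)t$. In the linear case, fixing the support of a dual solution shows that $W$ is a finite union of polyhedral cones in~$\R^{N+2}$. In the quadratic case, the KKT conditions with a fixed complementarity pattern are linear and homogeneous in $z$, $t$, and the multipliers. Then $W$ is a finite union of coordinate projections of polyhedral cones in~$\R^k$. In both cases, all coefficients are integers bounded by $M+1$, so $W$ is $\Gamma$-generated by Lemma~\ref{lem:gen}. The function $\Phi(z,t)=F(z)+U(1-t)$ is $(L+U)$-Lipschitz on the feasible set. By Lemma~\ref{lem:pen}, we may add the constraint $\varepsilon=0$.

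The feasible points with $\varepsilon=0$ are exactly those with $(z,t)=(tv,t)$, where $v\in\cF$ and $t\in[0,1]$. For $t=0$, this holds because \eqref{eq:small-hard} forces $z=0$. For $t>0$, substituting $z=tv$ turns~$q$ into a positive multiple of the original follower's objective and \eqref{eq:small-soft} into $Hv\ge h$ and $\norm v\le M$. The follower's bound $\norm v\le M+1$ is then inactive and, by convexity, does not affect optimality.

For $v\in\cF$ and $0\le t<t'\le1$, we have
\begin{equation}
\label{eq:radial}
\Phi(t'v,t')-\Phi(tv,t)\le(t'-t)(LM-U)<0.
\end{equation}
Hence every local or global minimizer has $t=1$ and gives a minimizer of~$F$ on~$\cF$ of the same kind. Conversely, \eqref{eq:radial} implies $\Phi(tv,t)\ge F(v)$, and $v$ is close to~$z$ if $(tv,t)$ is close to $(z,1)$. So every local or global minimizer~$z$ of~$F$ on~$\cF$ gives a minimizer $(z,1)$ of the same kind.
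\end{proof}

The reformulation of \citet{HLST24} adds no leader variable. We finally show that this is incompatible with preserving local minimizers. We use two results of \citet[Theorem~1 and Section~5]{SC25}. They concern linear bilevel problems with a single leader variable $x\in[0,1]$, no further upper-level constraints, and $0\le y\le e$ among the follower's constraints. For this class, deciding whether the optimal value is at most a given threshold is NP-complete, whereas a local minimizer of a feasible instance can be computed in polynomial time.

\begin{proposition}
\label{prop:lower}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm does the following. Given a linear bilevel problem with $n=1$ and a nonempty and bounded feasible set~$\cF$, it returns a solvable linear bilevel problem with one leader variable and without coupling constraints, together with a rational affine map that sends all local minimizers of this problem into~$\cF$.
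\end{proposition}

\begin{proof}
We first show that a local minimizer of the returned problem can be found in polynomial time. We use the notation of Section~\ref{sec:main}, including the constant~$M$, for this problem.

Let $x\in X$ with $|x|\le M$ be such that the follower's problem is feasible. Its dual is feasible as well since the bilevel problem is solvable. Hence $(x,y)\in P_I$ for some $y$ and~$I$. Write $(x,y)=p+r$ as in Lemma~\ref{lem:pieces}(a). The $x$-component of~$r$ has absolute value at most~$2M$. If it is zero, we drop~$r$. Otherwise, some integer generator~$g$ of~$R_I$ has an $x$-component of the same sign, and we can replace~$r$ by~$\lambda g$ with $0<\lambda\le2M$ without changing~$x$. So $S(x)$ contains a point of norm at most~$3M^2$.

Consequently, adding $|x|\le M$ to the leader's and $\norm y\le3M^2$ to the follower's constraints just intersects the bilevel feasible set with a box. By Lemma~\ref{lem:pieces}(a), this box contains a minimizer over every nonempty piece. By Lemma~\ref{lem:pieces}(b), every local minimizer of the restricted problem is thus one of the unrestricted problem. After an affine change of variables, the restricted problem belongs to the class described above, and a local minimizer can be computed in polynomial time.

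Now take an instance of the NP-complete threshold problem and add the bound on the objective as a coupling constraint. Run the supposed algorithm, compute a local minimizer of its output, apply the affine map, and test the result for bilevel feasibility by linear programming. Reject if any step fails or exceeds its polynomial time bound. The test succeeds on every yes-instance and cannot succeed on a no-instance. Hence $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:bounded} also covers integer leader variables with explicit bounds, at the price of more variables. Expand them in binary with new leader variables $\xi_i\in[0,1]$. Following \citet{VSJ96} and \citet{AHJS97}, let the follower also maximize new variables $\eta_i\le\min\{\xi_i,1-\xi_i\}$, and impose the coupling constraints $\eta_i=0$. The projection from the new feasible set to the old one is a continuous bijection of compact sets and thus preserves local and global minimizers. For bounded feasible sets, this gives the extension to mixed-integer quadratic leaders and convex-quadratic followers that is suggested in Remark~2.4(b) of \citet{HLST24}. The leader's objective need not be convex.
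\end{remark}

\section{Discussion}
\label{sec:discussion}

Coupling constraints were known to be dispensable on the level of global minimizers, under feasibility and boundedness hypotheses. We have shown that they are dispensable on the level of local minimizers as well, and that no hypothesis needs to be checked beforehand. Hence, optimality conditions and methods for local minimizers of problems without coupling constraints can be applied to the reformulation without introducing points that are meaningless for a feasible original problem.

The result is structural and does not make local optimization easy. By Theorem~\ref{thm:main}(d), improving on the origin is at least as hard as finding a feasible point of Problem~\eqref{eq:blp}. Moreover, our constants have polynomial encoding length but are too large for direct numerical use.

Some questions remain open for unbounded feasible sets. There, our correspondence between minimizers is a projection and need not be one-to-one. We do not know whether a bijection is possible, whether $n+1$ instead of $3n+3$ leader variables suffice, or whether the nonlinear extension in Theorem~\ref{thm:bounded} carries over.

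\end{document}
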